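\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ghat}{\hat{\bm{g}}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dmu}{\,\mathrm{d}\mu(t)}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the shift-and-invert Lanczos error bound\\
for Stieltjes functions of positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

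\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Stieltjes function and $A$ a Hermitian positive definite matrix
with condition number $\kappa$. G\"uttel and Schweitzer bounded the error of
the corrected shift-and-invert Lanczos approximation to $f(A)\vb$, in exact
arithmetic and with the pole at $-\sigma=-\sqrt{\lmin\lmax}$. We give a short,
self-contained proof of their theorem, with its misprints amended. One scalar
identity encloses the spectra of all the underlying linear systems in multiples
of a single interval, and one Galerkin inequality then yields the bound. As a
by-product, their constant is replaced by $\sqrt{\kappa}\,f(\sigma)$, which is
never larger and needs only one evaluation of $f$.
\end{abstract}

\section{Introduction}

Krylov methods are a standard tool for approximating $f(A)\vb$ when the matrix
$A\in\C^{N\times N}$ is too large for $f(A)$ to be formed;
see~\cite{Survey2026} for a recent overview. Among the rational Krylov methods,
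the shift-and-invert Lanczos method~\cite{MoretNovati2004,vdEH2006} is
particularly easy to implement, since it amounts to running the Lanczos process
with a fixed matrix $B=(A+\sigma I)^{-1}$, $\sigma>0$.

This note concerns its convergence when $A$ is Hermitian positive definite, with
extreme eigenvalues $\lmin,\lmax$ and condition number $\kappa=\lmax/\lmin$, and
$f$ is a \emph{Stieltjes function},
\begin{equation}\label{eq:stieltjes}
f(z)=\int_{[0,\infty)}\frac{1}{z+t}\dmu ,
\end{equation}
where $\mu$ is a nonnegative measure with $\int(1+t)^{-1}\dmu<\infty$.
We assume exact arithmetic and exact linear solves, and $\|\cdot\|$ denotes the
Euclidean norm.

Convergence results for this setting were obtained by Moret~\cite{Moret2009},
and Beckermann and Reichel~\cite{BeckermannReichel2009} treated general rational
Arnoldi approximations by means of the Faber transform. The closest work is that
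of G\"uttel and Schweitzer~\cite{GS2021}, who adapted the analysis of restarted
Lanczos in~\cite{FGS2014} to obtain explicit constants for the \emph{corrected}
shift-and-invert approximation $\ghat_m$, defined in~\eqref{eq:corrected} below.
To state their result, let $C_m$ be the Chebyshev polynomial of the first kind
of degree $m\geq1$ and put
\begin{equation}\label{eq:rho}
\rho_m(K)=\frac{1}{C_m\big(\frac{K+1}{K-1}\big)}=\frac{1}{\cosh(m\ln c)},
\qquad c=\frac{\sqrt K-1}{\sqrt K+1},\qquad K>1,
\end{equation}
with $\rho_m(1)=0$. The two expressions agree because
$(c+c^{-1})/2=(K+1)/(K-1)$. Note that $\rho_m(K)$ increases with $K$.

\begin{theorem}[Theorem~3.2 in~\cite{GS2021}]\label{the:GS}
Let $A$ be Hermitian positive definite, $f$ a Stieltjes
function~\eqref{eq:stieltjes}, $\sigma=\sqrt{\lmin\lmax}$, and $\ghat_m$ the
approximation~\eqref{eq:corrected}. With
\[
f_1(z)=\int_{[0,\sigma]}\frac{\dmu}{z+t}
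\quad\text{and}\quad
f_2(z)=\int_{(\sigma,\infty)}\frac{\dmu}{z+t},
\]
we have
\begin{equation}\label{eq:GS}
\|f(A)\vb-\ghat_m\|\leq
\|\vb\|\sqrt\kappa\,\big(\sqrt\kappa\,f_1(\lmin)+f_2(\sigma)\big)\,
\rho_m(\sqrt\kappa).
\end{equation}
\end{theorem}

The statement in~\cite{GS2021} contains misprints, which we have amended in
accordance with the proof given there; see Remark~\ref{rem:misprints}. That
proof moves between three norms, treats $t\leq\sigma$ and $t>\sigma$ separately,
and maximizes a $t$-dependent convergence factor. We are not aware of another
proof. In particular, the recent near-optimality results of
Schweitzer~\cite{Schweitzer2025} and of Chen and Persson~\cite{ChenPersson2026}
concern the polynomial Lanczos method. They do not apply directly to $B$,
because the transformed function generally has singularities on both sides of
$\spec(B)$. This leads to the following question:

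\smallskip
\noindent\textbf{Can Theorem~\ref{the:GS} be proved with one norm and one
estimate that is valid for all $t\geq0$?}
\smallskip

We show that it can. The key is that $\lambda\mapsto\sigma^2/\lambda$ maps
$[\lmin,\lmax]$ onto itself. The reduction to shifted linear systems is taken
from~\cite{FGS2014,GS2021}, and the Galerkin estimate we use is classical, but
both are proved here in full. The only facts we take for granted are the
spectral theorem, the Lanczos relation, and the elementary properties of $C_m$.

The note is organized as follows. Section~\ref{sec:proof} describes the method
and contains the complete proof. In Section~\ref{sec:comparison} we compare the
argument and the resulting constant with those of~\cite{GS2021}, and we conclude
in Section~\ref{sec:conclusions}.

\section{Shift-and-invert Lanczos for Stieltjes functions}\label{sec:proof}

We first write the error as an integral of Galerkin errors for linear systems,
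and then bound the integrand.

\subsection{The corrected approximation}

Let $\sigma>0$, $B=(A+\sigma I)^{-1}$ and $\vb\neq\bm0$. After $m$ Lanczos steps
for $B$ and $\vb$ we have
\[
BV_m=V_mT_m+\beta_{m+1}\vv_{m+1}\ve_m^T,\qquad
T_m=V_m^HBV_m,\qquad V_m^H\vb=\|\vb\|\ve_1,
\]
where the columns of $V_m$ are an orthonormal basis of
$\spK_m(B,\vb)=\operatorname{span}\{\vb,B\vb,\dots,B^{m-1}\vb\}$. (If the process
terminates at step $m$, the term with $\beta_{m+1}$ is absent.) The eigenvalues
of $B$, and hence those of $T_m$, lie in $(0,1/\sigma)$. On this interval define
\begin{equation}\label{eq:h}
g(y)=f(y^{-1}-\sigma),\qquad
h(y)=\frac{g(y)}{y}=\int_{[0,\infty)}\frac{\dmu}{1+(t-\sigma)y},
\end{equation}
so that $f(A)=g(B)=Bh(B)$. The corrected approximation, a device due to
Saad~\cite{Saad1992}, approximates $h(B)\vb$ by the Lanczos method and multiplies
the result by $B$:
\begin{equation}\label{eq:corrected}
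\ghat_m=\|\vb\|BV_mh(T_m)\ve_1
=\|\vb\|\Big(V_mg(T_m)\ve_1+\beta_{m+1}\big(\ve_m^Th(T_m)\ve_1\big)\vv_{m+1}\Big).
\end{equation}
For $t\geq0$, consider the Hermitian positive definite matrix
\[
M_t=I+(t-\sigma)B=(A+tI)(A+\sigma I)^{-1}.
\]
Since $V_m^HM_tV_m=I+(t-\sigma)T_m$, evaluating~\eqref{eq:h} at $B$ and at $T_m$
gives
\begin{equation}\label{eq:error}
f(A)\vb-\ghat_m=B\int_{[0,\infty)}\vd(t)\dmu,\qquad
\vd(t)=M_t^{-1}\vb-V_m(V_m^HM_tV_m)^{-1}V_m^H\vb .
\end{equation}

\subsection{The error bound}

The following lemma is a Euclidean form of the Chebyshev bound for the conjugate
gradient (CG) method; see, e.g.,~\cite{Saad2003}. We prove it by the
orthogonality argument familiar from C\'ea's lemma~\cite{Cea1964}.

\begin{lemma}\label{lem:galerkin}
Let $M$ be Hermitian with $\spec(M)\subseteq[\ell,L]$, $\ell>0$, and let $V$ have
orthonormal columns with $\spK_m(M,\vb)\subseteq\range(V)$. Then
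$\vd=M^{-1}\vb-V(V^HMV)^{-1}V^H\vb$ satisfies
\[
\|\vd\|\leq\frac{\rho_m(L/\ell)}{\ell}\,\|\vb\|.
\]
\end{lemma}

\begin{proof}
If $\ell=L$, then $M=\ell I$ and $\vd=\bm0$. Otherwise, the polynomial
\[
q(z)=\rho_m(L/\ell)\,C_m\Big(\frac{L+\ell-2z}{L-\ell}\Big)
\]
has $q(0)=1$ and $|q|\leq\rho_m(L/\ell)$ on $[\ell,L]$. As $(1-q(z))/z$ is a
polynomial of degree $m-1$, the vector $\vd-M^{-1}q(M)\vb$ lies in $\range(V)$.
It is therefore orthogonal to $M\vd$, because $V^HM\vd=\bm0$. Hence
\[
\ell\,\|\vd\|^2\leq\vd^HM\vd=\vd^Hq(M)\vb\leq\rho_m(L/\ell)\,\|\vd\|\,\|\vb\|.
\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{the:GS} in a stronger form.

\begin{theorem}\label{the:main}
Let $A$ be Hermitian positive definite, $f$ a Stieltjes
function~\eqref{eq:stieltjes}, $\sigma=\sqrt{\lmin\lmax}$, and $\ghat_m$ the
approximation~\eqref{eq:corrected}. Then
\begin{equation}\label{eq:main}
\|f(A)\vb-\ghat_m\|\leq\|\vb\|\sqrt\kappa\,f(\sigma)\,\rho_m(\sqrt\kappa).
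\end{equation}
In particular, \eqref{eq:GS} holds.
\end{theorem}

\begin{proof}
The eigenvalues of $M_t$ are
\begin{equation}\label{eq:key}
\frac{\lambda+t}{\lambda+\sigma}
=\frac{t}{\lambda+\sigma}+\frac{\sigma}{\sigma^2/\lambda+\sigma},
\qquad\lambda\in\spec(A).
\end{equation}
Both $\lambda$ and $\sigma^2/\lambda$ belong to $[\lmin,\lmax]$, so for every
$t\geq0$
\begin{equation}\label{eq:interval}
\spec(M_t)\subseteq
\Big[\frac{\sigma+t}{\lmax+\sigma},\ \frac{\sigma+t}{\lmin+\sigma}\Big].
\end{equation}
The ratio of these endpoints is $(\lmax+\sigma)/(\lmin+\sigma)=\sqrt\kappa$.
Since $\spK_m(M_t,\vb)\subseteq\spK_m(B,\vb)=\range(V_m)$,
Lemma~\ref{lem:galerkin} gives
\[
\|B\vd(t)\|\leq\frac{1}{\lmin+\sigma}\cdot\frac{\lmax+\sigma}{\sigma+t}\,
\rho_m(\sqrt\kappa)\,\|\vb\|
=\frac{\sqrt\kappa\,\rho_m(\sqrt\kappa)\,\|\vb\|}{\sigma+t}.
\]
Integrating with respect to $\mu$ and using~\eqref{eq:error}
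proves~\eqref{eq:main}. Finally, $f_1$ is nonnegative and nonincreasing, so
$f(\sigma)=f_1(\sigma)+f_2(\sigma)\leq\sqrt\kappa\,f_1(\lmin)+f_2(\sigma)$, which
gives~\eqref{eq:GS}.
\end{proof}

\section{Comparison with the earlier analysis}\label{sec:comparison}

Nothing in this section is needed for the proof above. We list the steps that
have been removed, explain how our formulation relates to the printed one, and
test both bounds on a small example.

\subsection{Ingredients of the two proofs}

Both proofs rest on~\eqref{eq:error} and on Chebyshev polynomials.
Table~\ref{tab:comparison} shows where they differ. The main saving comes from
using the enclosure~\eqref{eq:interval} in place of the exact spectral interval
of $M_t$. The exact endpoints change roles at $t=\sigma$ and their ratio varies
with $t$, which causes both the case distinction and the maximization
in~\cite{GS2021}. The endpoints in~\eqref{eq:interval} have a constant ratio.
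They are also proportional to $\sigma+t$, so the integral that remains is simply
$f(\sigma)$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & Section~3.1 of~\cite{GS2021} & Section~\ref{sec:proof}\\ \hline
error representation & via Ritz values and CG residuals & from the definition\\
vector norms & Euclidean, $B$-norm, $M_t$-norms & Euclidean\\
bound for linear systems & CG theorem, quoted & Lemma~\ref{lem:galerkin}, proved\\
cases in $t$ & $t\leq\sigma$ and $t>\sigma$ & none\\
convergence factor & maximized over $t$ & independent of $t$\\
constant & two partial integrals of $\mu$ & one value of $f$
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{the:GS}.}
\label{tab:comparison}
\end{table}

The longer route in~\cite{GS2021} also provides an intermediate estimate for
arbitrary shifts and explains the choice of $\sigma$. Both can be recovered from
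Section~\ref{sec:proof}.

\begin{remark}\label{rem:shift}
Let $\sigma>0$ be arbitrary. The function $(\lambda+t)/(\lambda+\sigma)$ is
nondecreasing in $\lambda$ for $t\leq\sigma$ and decreasing for $t>\sigma$. The
smallest eigenvalue of $M_t$ is thus attained at $\lambda=\lmin$ and at
$\lambda=\lmax$, respectively. Let $K(t)$ be the condition number of $M_t$.
Applying Lemma~\ref{lem:galerkin} on the exact spectral interval of $M_t$
in~\eqref{eq:error} gives
\[
\|f(A)\vb-\ghat_m\|\leq\|\vb\|\bigg(
\int_{[0,\sigma]}\frac{\rho_m(K(t))}{\lmin+t}\dmu
+\frac{\lmax+\sigma}{\lmin+\sigma}
\int_{(\sigma,\infty)}\frac{\rho_m(K(t))}{\lmax+t}\dmu\bigg).
\]
This implies \cite[Lemma~3.1]{GS2021}, read with $\|\vb\|$ multiplying both
terms. That bound has an additional factor
$\sqrt{(\lmax+\sigma)/(\lmin+\sigma)}\geq1$ in the first term, and the smaller
denominator $\sqrt{(\lmin+t)(\lmax+t)}$ in the second.

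Moreover, $K(t)\to K_\infty=(\lmax+\sigma)/(\lmin+\sigma)$ as $t\to\infty$, and
$K(0)K_\infty=\kappa$. Hence $\sup_tK(t)\geq\sqrt\kappa$ for every $\sigma$, and
by~\eqref{eq:interval} the choice $\sigma=\sqrt{\lmin\lmax}$ attains this lower
bound.
\end{remark}

\begin{remark}\label{rem:misprints}
Our numbering refers to the arXiv version of~\cite{GS2021}, where the pole is
called $\xi=-\sigma$. Three points of the printed statement need comment.
\begin{itemize}
\item[(i)] The integral for $f_2$ is printed with upper limit $0$. The proof
there uses $\infty$.
\item[(ii)] The convergence factor is printed as $\alpha_m(0)$, which in the
notation of Section~2 there would be $\rho_m(\kappa)$. The proof uses the smaller
$\alpha_m^\xi(0)=\rho_m(\sqrt\kappa)$. Theorem~\ref{the:main} covers both
readings.
\item[(iii)] The correction term in \cite[(3.3)]{GS2021} is printed with $g$ in
place of $h$ and without the factor $\|\vb\|$. The proof there starts from the
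identity~\eqref{eq:error} (see \cite[(3.5) and (3.7)]{GS2021}), which determines
$\ghat_m$ to be the vector~\eqref{eq:corrected}. With the printed correction term
the bound would be false, as Example~\ref{ex:two} shows.
\end{itemize}
\end{remark}

\subsection{Size of the constant}

The value $f(\sqrt{\lmin\lmax})$ also appears in the bound for the polynomial
Lanczos method in~\cite{FGS2014}, so~\eqref{eq:main} has the same form as that
result. The following example indicates how much room is left in it.

\begin{example}\label{ex:two}
Take $A=\diag(1,\kappa)$ with $\kappa>1$, $\vb=(1,1)^T/\sqrt2$, $f(z)=1/z$ and
$m=1$. Then $\sigma=\sqrt\kappa$, $T_1=1/(2\sigma)$ and $h(T_1)=2$, so that
$\ghat_1=2B\vb$. With $\rho=\rho_1(\sqrt\kappa)=(\sigma-1)/(\sigma+1)$ we find
\[
f(A)\vb-\ghat_1=\frac{\rho}{\sqrt2}\begin{bmatrix}1\\-1/\kappa\end{bmatrix},
\qquad\|f(A)\vb-\ghat_1\|>\frac{\rho}{\sqrt2}.
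\]
The right-hand side of~\eqref{eq:main} equals $\rho$, while that
of~\eqref{eq:GS} equals $\kappa\rho$. Thus, for each $\kappa>1$, the
bound~\eqref{eq:main} cannot be improved by a factor of $\sqrt2$ or more
uniformly in $A$, $\vb$, $f$ and $m$.

Now replace $A$ by $\varepsilon A$. The vectors $f(A)\vb$ and $V_1g(T_1)\ve_1$
and the right-hand side of~\eqref{eq:GS} all scale like $\varepsilon^{-1}$. The
nonzero term $\beta_2g(T_1)\vv_2$ scales like $\varepsilon^{-2}$, so using it as
the correction would violate~\eqref{eq:GS} for small $\varepsilon$. This confirms
Remark~\ref{rem:misprints}(iii).
\end{example}

\section{Conclusions}\label{sec:conclusions}

For a Stieltjes function of a Hermitian positive definite matrix and the shift
$\sigma=\sqrt{\lmin\lmax}$, the error bound of G\"uttel and Schweitzer for the
corrected shift-and-invert approximation follows from the
identity~\eqref{eq:key} and a single Galerkin inequality. The argument keeps
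their convergence factor and gives the constant $\sqrt\kappa\,f(\sigma)$, which
can be evaluated without knowing the measure $\mu$. It relies on exact Galerkin
orthogonality for Hermitian matrices, and so it does not address the inexact
inner solves that are also studied in~\cite{GS2021}.

\end{document}
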